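\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\MC}{\mathcal{MC}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\opax}{\textsc{OpAx}}

\title{Optimistic Active Exploration by One Change of Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active exploration algorithms are usually analyzed through the regret of their planner, as
if their reward were arbitrary. What do we gain by using that the reward is the model's own
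uncertainty? For the algorithm \opax{} of \citet{opax}, the regret analysis disappears. The
variance collected along a trajectory bounds the relative entropy between the real and the
imagined trajectory. Hence the two collect the same expected variance up to a factor, and
the proof of this is the inequality $2\log u\le u$. We recover the whole convergence theorem
for Gaussian process dynamics, with a faster rate. For general Bayesian models, we prove the
published bound on average over episodes, and at the last episode under the monotonicity on
which the original proof relies. This restriction cannot simply be dropped: we show that the
last-episode bound as printed fails even for an exact posterior.
\end{abstract}

\section{Introduction}

An agent that wants to learn an unknown dynamical system should go where its model is
uncertain. However, it must plan its way there with that same model. The algorithm \opax{}
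\citep{opax} resolves this by planning with the most favorable plausible dynamics. Its
authors state two guarantees. Their Theorem~1 bounds the information that remains to be
gained after $N$ episodes, for general Bayesian models. Their Theorem~2 bounds the remaining
uncertainty of a Gaussian process (GP) model and shows that it vanishes on the reachable set.

Both proofs bound the regret of the planner. They expand it with a performance difference
identity, change measure at every time step, obtain a sum of standard deviations, and return
to variances by Cauchy--Schwarz. We ask a more direct question: \emph{how much of the
uncertainty that the planner expects to meet does the agent really meet?} The answer is a
definite fraction, because the real trajectory can depart from the plan only by passing
through uncertain transitions. Since the total uncertainty that can be met is bounded, the
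planner cannot keep expecting much.

\paragraph{Contributions}
We turn this observation into a short lemma (Lemma~\ref{lem:gauss}), from which the bounds
follow by summing over episodes. The argument needs no regret decomposition, value
recursion, or Cauchy--Schwarz step, and it uses no lemma of \citet{opax}. It proves all three
claims of their GP theorem (Theorem~\ref{thm:gp}), and for Gaussian noise it improves the
rate from $\beta_N\sqrt{\gamma_N/N}$ to $\beta_N^2\gamma_N/N$.

We prove their Theorem~1 in a corrected form (Theorem~\ref{thm:main}), because the printed
form is false (Proposition~\ref{prop:counter}). The original proof first replaces the last
episode by the average over all episodes, and then bounds the average. We bound the average
with no additional assumption. The first step is valid for GPs but not for all Bayesian
models. The counterexample only serves to justify the correction; neither proof depends on it.

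\section{Problem Setting}

We use the setting of \citet{opax}. The system is
\[
x_{t+1}=f^*(z_t)+w_t,\qquad z_t=(x_t,\pi(x_t)),\qquad 0\le t<T,
\]
with states in $\R^d$, a given initial state, a policy $\pi\in\Pi$, and i.i.d.\ noise of
known law. We write $\E^{\pi,f}$ for the expectation over a fresh trajectory $\tau$ when
$f^*$ is replaced by $f$. In episode $n$ the agent runs a policy $\pi_n$, observes a
trajectory $\tau_n$, and stores its $T$ transitions as $\cD_n$. From $\cD_{1:n}$ it computes
a mean $\mu_n(z)\in\R^d$ and an uncertainty $\sigma_n(z)\in[0,\sigma_{\max}]^d$. All functions
and suprema below are taken to be measurable.

The analysis follows a single quantity, the variance collected along a trajectory:
\[
S_n(\tau)=\sum_{t<T}\norm{\sigma_{n-1}(z_t)}^2,\qquad
V_n(\pi,f)=\E^{\pi,f}[S_n],\qquad
U_n=\sup_{\pi\in\Pi}V_n(\pi,f^*).
\]
Note that $0\le S_n\le b:=Td\sigma_{\max}^2$. The model complexity of \citet{curi} is
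\[
\MC_N=\sup_{\cD_1,\dots,\cD_N}\sum_{n=1}^N\sum_{z\in\cD_n}\norm{\sigma_{n-1}(z)}^2,
\]
where each dataset holds $T$ transitions. Thus $\sum_{n\le N}S_n(\tau_n)\le\MC_N$ on every run.

\subsection{Assumptions}

Let $1\le\beta_0\le\beta_1\le\cdots$ be confidence widths. (If widths below $1$ are used,
read $\max\{1,\beta_N\}$ in our bounds.) The plausible dynamics in episode $n$ are
\[
\cM_n=\{f:\ |f_j(z)-\mu_{n-1,j}(z)|\le\beta_{n-1}\sigma_{n-1,j}(z)\text{ for all }z,j\}.
\]

\begin{assumption}[Calibration at level $\delta$]\label{as:cal}
The event $\cE=\{f^*\in\cM_n\text{ for all }n\}$ has probability at least $1-\delta$.
\end{assumption}

\begin{assumption}[Gaussian noise]\label{as:gauss}
$w_t\sim\cN(0,\sigma^2I)$.
\end{assumption}

For GP models, the following can take the place of Assumption~\ref{as:gauss}.

\begin{assumption}[Sub-Gaussian noise and Lipschitz continuity]\label{as:lip}
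The noise is $\sigma$-sub-Gaussian. The function $f^*$, every $\sigma_n$, and every
$\pi\in\Pi$ are Lipschitz with constants $L_f$, $L_\sigma$, and $L_\pi$. We set
$L=\max\{1,\,L_f(1+L_\pi),\,L_\sigma(1+L_\pi)\}$.
\end{assumption}

In Theorems~\ref{thm:main} and~\ref{thm:gp}, $\cO(\cdot)$ hides only constants that depend on
$d$, $\sigma$, $\sigma_{\max}$, and $\delta$.

\section{Optimistic Active Exploration}

\subsection{Exploration Objective}

A Bayesian model holds, before episode $n$, a belief under which $f_j(z)$ has mean
$\mu_{n-1,j}(z)$ and variance $\sigma_{n-1,j}^2(z)$. Fix the inputs $z_0,\dots,z_{T-1}$ of a
trajectory $\tau$. Let $I_n(\tau)$ be the mutual information under this belief between
$(f(z_t))_{t<T}$ and $(f(z_t)+w_t)_{t<T}$. \citet{opax} measure progress by the largest
expected information gain
\[
G_n=\sup_{\pi\in\Pi}\E^{\pi,f^*}[I_n(\tau)].
\]

\begin{lemma}[Information is at most variance]\label{lem:info}
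Under Assumption~\ref{as:gauss}, $G_n\le U_n/(2\sigma^2)$.
\end{lemma}

\subsection{Optimistic Planner}

In episode $n$, \opax{} chooses a maximizer $(\pi_n,f_n)\in\Pi\times\cM_n$ of
\[
J_n(\pi,f)=\E^{\pi,f}\Big[\sum_{t<T}\sum_{j\le d}
\log\big(1+\sigma_{n-1,j}^2(z_t)/\sigma^2\big)\Big].
\]
The original formulation writes $f=\mu_{n-1}+\beta_{n-1}\sigma_{n-1}\eta$ with
$\eta(x)\in[-1,1]^d$. This is the same problem, because only the values $f(x,\pi(x))$ matter.

Put $\rho=\sigma_{\max}^2/\sigma^2$ and $\kappa=\rho/\log(1+\rho)$. By concavity,
\begin{equation}\label{eq:log}
u/\kappa\le\log(1+u)\le u\qquad\text{for }0\le u\le\rho.
\end{equation}
Hence $V_n/\kappa\le\sigma^2J_n\le V_n$, and the planner maximizes $V_n$ up to the factor
$\kappa$:
\begin{equation}\label{eq:opt}
V_n(\pi,f)\le\kappa\,V_n(\pi_n,f_n)\qquad\text{for all }\pi\in\Pi,\ f\in\cM_n.
\end{equation}
Our upper bounds use nothing else about the planner.

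\section{Theoretical Results}\label{sec:theory}

We first compare the variance collected under two dynamics, and then apply the comparison in
the Bayesian and frequentist settings. Proofs are in Appendix~\ref{app:proofs}. Say that $f$
and $g$ are \emph{$\varepsilon$-close} in episode $n$ if
$\norm{f(z)-g(z)}\le\varepsilon\norm{\sigma_{n-1}(z)}$ for all $z$.

\begin{lemma}[Comparison for Gaussian noise]\label{lem:gauss}
Let Assumption~\ref{as:gauss} hold and let $f,g$ be $\varepsilon$-close. For every $\pi\in\Pi$,
\[
V_n(\pi,g)\le K(\varepsilon)\,V_n(\pi,f),\qquad K(\varepsilon)=2+b\varepsilon^2/\sigma^2.
\]
\end{lemma}

\begin{lemma}[Comparison for Lipschitz systems]\label{lem:lip}
Let Assumption~\ref{as:lip} hold, let $f,g$ be $\varepsilon$-close, and let one of them be
$f^*$. Then the same inequality holds with $K(\varepsilon)=T\,(L(1+\varepsilon))^{2T-2}$.
\end{lemma}

On $\cE$, both $f^*$ and $f_n$ lie in $\cM_n$, so they are $2\beta_N$-close for $n\le N$.
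Combining \eqref{eq:opt} with either lemma gives the central inequality:
\begin{equation}\label{eq:key}
U_n\ \le\ \kappa\,V_n(\pi_n,f_n)\ \le\ \kappa K(2\beta_N)\,V_n(\pi_n,f^*)
\qquad\text{on }\cE,\text{ for }n\le N.
\end{equation}
The last factor is the variance that the agent really collects in episode $n$, in
expectation. It remains only to sum over $n$.

\paragraph{Bayesian Setting}
Theorem~1 of \citet{opax} asserts that, under Assumptions~\ref{as:cal} and~\ref{as:gauss} and
with probability at least $1-\delta$,
\begin{equation}\label{eq:printed}
\E[G_N]=\cO\Big(\beta_NT^{3/2}\sqrt{\MC_N/N}\Big).
\end{equation}
The expectation already averages over the data, and the original proof integrates an
inequality that holds on $\cE$. We therefore read the left side as $\E[\one_\cE G_N]$.
Removing the indicator adds at most $\delta b/(2\sigma^2)$, by Lemma~\ref{lem:info}.

\begin{theorem}\label{thm:main}
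Let Assumptions~\ref{as:cal} and~\ref{as:gauss} hold. For all $N\ge1$,
\begin{equation}\label{eq:main}
\frac1N\sum_{n=1}^N\E[\one_\cE G_n]
\le\frac1{2\sigma^2}\min\Big\{b,\ \kappa\Big(2+\frac{4b\beta_N^2}{\sigma^2}\Big)
\frac{\MC_N}{N}\Big\}
=\cO\Big(\beta_NT\sqrt{\frac{\MC_N}N}\Big).
\end{equation}
The same bound holds for $\E[\one_\cE G_N]$ if $\E[\one_\cE G_n]$ is non-increasing in $n$, or
if every $\sigma_{n,j}(z)$ is non-increasing in $n$, as it is for a GP.
\end{theorem}

The bound \eqref{eq:main} saves a factor $\sqrt T$ over \eqref{eq:printed}, and its middle
expression decays as $\beta_N^2T\,\MC_N/N$.

The original proof derives the monotonicity of the expected gain from the principle that
conditioning reduces entropy. That principle concerns a fixed experiment. In $G_n$ the policy
is chosen after seeing the data, and the data may reveal where an informative experiment
lies. The next result shows that the gap cannot be closed.

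\begin{proposition}[The last-episode bound fails in general]\label{prop:counter}
Fix $\delta\in(0,1)$. For every integer $m\ge2$ there are a problem with $T=1$, $d=2$,
$\sigma=1$ and an episode $N$ as follows. The dynamics are drawn from a prior, the model is the
exact posterior, Assumptions~\ref{as:cal} and~\ref{as:gauss} hold, and
\[
\Pr(G_N\ge\delta/100)\ge1-\frac2m,\qquad
\beta_N\sqrt{\frac{\MC_N}N}\le C\,\frac{\log^2m}{\sqrt m},\qquad
\sigma_{\max}^2\le C\log m,
\]
where $C$ depends only on $\delta$.
\end{proposition}

Thus \eqref{eq:printed} fails with or without the indicator, even if its constant may grow
polynomially in $\sigma_{\max}$. The constant in the original proof grows logarithmically.

\paragraph{Frequentist Setting with Gaussian Process Models}
Now $f^*$ is fixed.

\begin{assumption}\label{as:rkhs}
Each $f_j^*$ has norm at most $B$ in the separable reproducing kernel Hilbert space of a kernel
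$k$. Each pair $(\mu_{n,j},\sigma_{n,j})$ is the posterior mean and standard deviation of a
centered GP with kernel $k$ and noise variance $\sigma^2$. We take
$\sigma_{\max}^2=\sup_zk(z,z)$.
\end{assumption}

Let $\gamma_N$ be the supremum of $\frac12\log\det(I+\sigma^{-2}\mathbf K)$ over the kernel
matrices $\mathbf K$ of at most $NT$ inputs. We use the standard confidence bound of
\citet{abbasi} (see also \citealp{whitehouse}). Under Assumption~\ref{as:rkhs}, for
$\sigma$-sub-Gaussian noise, any adaptive data collection, and any $\delta'\in(0,1)$, the
widths
\[
\bar\beta_n(\delta')=B+\sqrt{2\gamma_n+2\log(d/\delta')}
\]
are calibrated at level $\delta'$. The quantity to be bounded is
\[
W_N=\sup_{\pi\in\Pi}\E^{\pi,f^*}\Big[\max_{t<T}\tfrac12\norm{\sigma_N(z_t)}^2\Big].
\]
The reachable set $\mathcal R$ is the union, over $\pi\in\Pi$ and $t<T$, of the supports of the
laws of $z_t$ under $f^*$. It contains every point of positive mass or positive continuous
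density.\footnote{\citet{opax} write $t\le T$. This must be read as $t<T$, since no transition
from $z_T$ is observed. For $T=1$, for instance, all data come from the initial state.}

\begin{theorem}\label{thm:gp}
Let Assumption~\ref{as:rkhs} hold, and run \opax{} with widths calibrated at level $\delta/2$,
for example $\beta_n=\bar\beta_n(\delta/2)$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:gauss}, with probability at least $1-\delta$, for all $N\ge1$,
\[
W_N=\cO\big(\beta_N^2T^2\gamma_N/N\big)\qquad\text{and}\qquad
W_N=\cO\big(\beta_NT\sqrt{\gamma_N/N}\big).
\]
\item[(ii)] Under Assumption~\ref{as:lip}, with probability at least $1-\delta$, for all $N\ge1$,
\[
W_N=\cO\big((3L\beta_N)^{T-1}\,T\sqrt{\gamma_N/N}\big).
\]
\item[(iii)] Suppose that $\gamma_N$ and $\beta_N$ are polylogarithmic in $N$; for the widths
above, the first condition implies the second. Let Assumption~\ref{as:lip} hold, or let
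Assumption~\ref{as:gauss} hold with $k$ continuous. Then, almost surely,
$\sigma_{N,j}(z)\to0$ for all $z\in\mathcal R$ and all $j$.
\end{enumerate}
\end{theorem}

Theorem~2 of \citet{opax} has $\beta_NT^{3/2}\sqrt{\gamma_N/N}$ in (i) and
$\beta_N^TT^{3/2}\sqrt{\gamma_N/N}$ in (ii), where $T$-th powers of Lipschitz constants are
absorbed into $\cO(\cdot)$. Both follow from the bounds above. Part (iii) holds with
probability one, including on the runs where the algorithm's own confidence intervals fail.

\section{Related Work}

The algorithm and the statements studied here are due to \citet{opax}, whose analysis builds
on \citet{curi} and \citet{kakade}. \citet{sombrl} show, through a simulation lemma, that one
can plan with the mean dynamics, and they also treat unsupervised exploration. Our proof of
Theorem~\ref{thm:gp}(iii) likewise passes through the mean dynamics. \citet{combrl} give a
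continuous-time bound, for which they explicitly assume non-increasing uncertainties.

Changes of measure whose error scales with the value itself are well known. The closest to
Lemma~\ref{lem:gauss} are the self-bounding simulation lemma of \citet{kakade}, proved with a
stopping time and the $\chi^2$ divergence, and the multiplicative Pinsker-type inequality for
the Hellinger distance of \citet{foster}. The first inequality in \eqref{eq:com} is a
relative-entropy version of the latter, and we do not claim it as new. \citet{wang} use related
inequalities for second-order regret bounds. In reward-free exploration of tabular and linear
MDPs, \citet{menard} use bonuses on the scale of the variance, and \citet{wagenmaker} exploit
small values through first-order regret. What we add is that, for \opax{}, the reward and the
divergence are controlled by the same sum, so one such inequality replaces the regret analysis.

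Lemma~\ref{lem:lip} is a short form of the common-noise coupling of \citet{curi}. The bound on
$\MC_N$ by $\gamma_N$ is the argument of \citet{srinivas}, and the supermartingale in
Appendix~\ref{app:gp} is standard. Information gain is known to lack adaptive diminishing
returns in general \citep{chen}. Proposition~\ref{prop:counter} exhibits this phenomenon
within the assumptions of \opax{}.

\section{Conclusion}

The convergence of \opax{} rests on one fact: close dynamics collect comparable amounts of
variance. This gives the GP theorem with a faster rate, and it gives the averaged Bayesian
bound for every calibrated model. A bound at the last episode needs more than calibration, and
monotone uncertainty suffices.

\appendix

\section{Proofs for Section~\ref{sec:theory}}\label{app:proofs}

\subsection{Comparing real and imagined trajectories}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
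Let $P$ and $Q$ be the laws of $(x_1,\dots,x_T)$ under $f$ and $g$. Their densities are products
of Gaussian transition densities. So $\ell=dQ/dP$ is positive, $\E_P[\ell]=1$, and
\[
\KL(P\|Q)=\E_P[-\log\ell]=\frac1{2\sigma^2}\,\E_P\sum_{t<T}\norm{f(z_t)-g(z_t)}^2
\le\frac{\varepsilon^2}{2\sigma^2}\,\E_P[S_n].
\]
The inequality $2\log\ell\le\ell$ can be written as $\ell\le2+2(\ell-1-\log\ell)$, and the term
in parentheses is non-negative. Multiply by $S_n\in[0,b]$ and integrate against $P$:
\begin{equation}\label{eq:com}
\E_Q[S_n]\le2\,\E_P[S_n]+2b\,\KL(P\|Q)\le(2+b\varepsilon^2/\sigma^2)\,\E_P[S_n].
\end{equation}
This is the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
Drive $x_t$ by $f$ and $x_t'$ by $g$, with the same noise. The maps $x\mapsto f^*(x,\pi(x))$ and
$s(x)=\norm{\sigma_{n-1}(x,\pi(x))}$ are $L$-Lipschitz. Put
\[
\Delta_t=\norm{x_t-x_t'},\qquad a_t=\max_{i<T}s(x_i)+L\Delta_t.
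\]
For $t<T$, both $s(x_t)$ and $s(x_t')$ are at most $a_t$. One trajectory follows $f^*$, and the
other deviates from $f^*$ by at most $\varepsilon a_t$ in step $t$. Hence
$\Delta_{t+1}\le L\Delta_t+\varepsilon a_t$, which gives $a_{t+1}\le L(1+\varepsilon)a_t$.
Since $a_0^2\le S_n(\tau)$,
\[
S_n(\tau')\le\sum_{t<T}a_t^2\le T\,(L(1+\varepsilon))^{2T-2}S_n(\tau).
\]
Now take expectations.
\end{proof}

\subsection{Proof for general Bayesian models}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Let $X=(f(z_t))_{t<T}$ with $f$ drawn from the belief, let $Y=X+w$, and let
$Q=\cN(\E X,\sigma^2I)$. Then
\[
I_n(\tau)=\E\,\KL(P_{Y|X}\|Q)-\KL(P_Y\|Q)
\le\frac{\E\norm{X-\E X}^2}{2\sigma^2}=\frac{S_n(\tau)}{2\sigma^2}.
\]
Average over $\tau$ and take the supremum over $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $f^*$ and the first $n-1$ episodes, $S_n(\tau_n)$ has mean $V_n(\pi_n,f^*)$. Summing
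\eqref{eq:key} therefore gives
\[
\sum_{n\le N}\E[\one_\cE U_n]\le\kappa K(2\beta_N)\,\E\sum_{n\le N}S_n(\tau_n)
\le\kappa K(2\beta_N)\,\MC_N.
\]
With $U_n\le b$ and Lemma~\ref{lem:info}, this is the inequality in \eqref{eq:main}. The
$\cO(\cdot)$ form follows from $\min\{x,y\}\le\sqrt{xy}$. Finally, the last term of a
non-increasing sequence is at most the average. Apply this to $\E[\one_\cE G_n]$ in the first
case, and to $U_n$ in the second.
\end{proof}

\subsection{Proof of GP results}\label{app:gp}

\begin{proof}[Proof of Theorem~\ref{thm:gp}]
We use repeatedly that additional observations never increase a GP variance.

\emph{Model complexity.} Given any $\cD_1,\dots,\cD_N$, let $\zeta_n$ be an input in $\cD_n$ at
which $\sigma_{n-1,1}$ is largest. Let $s_n^2$ be the GP variance at $\zeta_n$ given observations
at $\zeta_1,\dots,\zeta_{n-1}$ only. Then $\cD_n$ contributes at most $Tds_n^2$ to the sum
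defining $\MC_N$. If $\mathbf K$ is the kernel matrix of $\zeta_1,\dots,\zeta_N$, successive
Schur complements give $\prod_n(1+s_n^2/\sigma^2)=\det(I+\sigma^{-2}\mathbf K)$. By
\eqref{eq:log},
\[
\MC_N\le\Gamma_N:=2\kappa\sigma^2dT\gamma_N.
\]
Also $b\le\Gamma_N$, because $2\gamma_N\ge\log(1+\rho)$.

\emph{From expected to observed variance.} The variable $X_n=S_n(\tau_n)/b\in[0,1]$ has mean
$\bar X_n=V_n(\pi_n,f^*)/b$ given the past. Since $e^{-x}\le1-x/2$ on $[0,1]$, the conditional
mean of $e^{-X_n}$ is at most $e^{-\bar X_n/2}$. So $\exp\sum_{n\le N}(\bar X_n/2-X_n)$ is a
non-negative supermartingale starting at $1$. By Ville's inequality, with probability at least
$1-\delta'$ it never exceeds $1/\delta'$, and then
\begin{equation}\label{eq:ville}
\sum_{n\le N}V_n(\pi_n,f^*)\le2\MC_N+2b\log(1/\delta')\le2\Gamma_N\log(e/\delta')
\qquad\text{for all }N.
\end{equation}

\emph{Parts (i) and (ii).} With probability at least $1-\delta$, both $\cE$ and \eqref{eq:ville}
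with $\delta'=\delta/2$ hold. Monotonicity and \eqref{eq:key} then give
\begin{equation}\label{eq:W}
2W_N\le U_{N+1}\le\frac1N\sum_{n\le N}U_n
\le2\kappa K(2\beta_N)\log(2e/\delta)\,\frac{\Gamma_N}N.
\end{equation}
Thus $W_N=\cO(K(2\beta_N)T\gamma_N/N)$. Since $W_N\le d\sigma_{\max}^2/2$, also
$W_N=\cO(\sqrt{K(2\beta_N)T\gamma_N/N})$. Insert $K(2\beta_N)=\cO(T\beta_N^2)$ for (i), and
$K(2\beta_N)\le T(3L\beta_N)^{2T-2}$ for (ii).

\emph{Part (iii).} Fix any $\delta'\in(0,1/2)$ and put
$\varepsilon_N=\beta_N+\bar\beta_N(\delta')$. With probability at least $1-2\delta'$, all the
intervals of width $\bar\beta_n(\delta')$ are valid and \eqref{eq:ville} holds. Then
$\mu_{n-1}$ and $f_n$ are both $\varepsilon_N$-close to $f^*$ for $n\le N$. Write
$K=K(\varepsilon_N)$. Since $\mu_{n-1}\in\cM_n$, we can use \eqref{eq:opt} between two
comparisons:
\[
V_n(\pi,f^*)\le K\,V_n(\pi,\mu_{n-1})\le\kappa K\,V_n(\pi_n,f_n)\le\kappa K^2\,V_n(\pi_n,f^*).
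\]
As in \eqref{eq:W}, we get $W_N\le\kappa K^2\log(e/\delta')\,\Gamma_N/N$. This tends to zero,
because $K$ and $\Gamma_N$ are polylogarithmic in $N$. As $\delta'$ was arbitrary, $W_N\to0$
almost surely.

Fix a run on which $W_N\to0$, and let $\sigma_\infty$ be the decreasing limit of $\sigma_N$.
Then $\E^{\pi,f^*}\norm{\sigma_\infty(z_t)}^2=0$ for all $\pi\in\Pi$ and $t<T$. The functions
$\sigma_N$ are equicontinuous. This is part of Assumption~\ref{as:lip}. For continuous $k$, it
follows from the triangle inequality for posterior standard deviations, which gives
\[
|\sigma_{N,j}(z)-\sigma_{N,j}(z')|^2\le k(z,z)-2k(z,z')+k(z',z').
\]
So $\sigma_\infty$ is continuous, and it vanishes on the support of each $z_t$.
\end{proof}

\section{A Counterexample for the Last Episode}

We prove Proposition~\ref{prop:counter}. The example has three kinds of actions.
\emph{Clocks} use up many episodes while adding little to $\MC_N$. \emph{Decoys} have large
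variance only because of rare large values, and playing them slowly reveals which
\emph{target} is informative. The planner prefers the decoys, so that target is still unplayed
in episode $N$. In this appendix, $\cO(\cdot)$ hides constants that depend only on $\delta$.

\paragraph{Construction}
Let $\alpha=\delta/8$, $R=m^6$, and $N=mR(m-1)+R+1$. Draw $\theta$ uniformly from $[0,1/m)$.
Split this interval into cells $C_1,\dots,C_m$ of length $m^{-2}$, and put
\[
\lambda_i=\tfrac12\one\{\theta\in C_i\}+\tfrac1{2m},\qquad\text{so that}\quad
\sum_i\lambda_i=1,\quad\E\lambda_i=1/m.
\]
Write $\nu(q,v)$ for the law that is $\cN(0,v)$ with probability $q$ and is $0$ otherwise. The
dynamics ignore the state, and a policy chooses one of the following actions.
\begin{itemize}
\item There are $mR$ clocks, each with $f^*=(0,\xi)$ for its own $\xi\sim\cN(0,1)$.
\item For each $i\le m$ there is a row of $R$ decoys, each with $f^*=(a,\theta)$ for its own
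$a\sim\nu(\alpha\lambda_i/R,\,R/\alpha)$.
\item For each $i\le m$ there is one target, with $f^*=(a,\theta)$ for its own
$a\sim\nu(\alpha\lambda_i,1)$.
\end{itemize}
All the variables $\xi$ and $a$ are independent given $\theta$. Let $\bar\lambda_i$ be the
current posterior mean of $\lambda_i$. For an unplayed action, the posterior of $a$ is the law
above with $\bar\lambda_i$ in place of $\lambda_i$. Its variance is $\bar\lambda_i$ for a decoy
and $\alpha\bar\lambda_i$ for a target.

\paragraph{What the planner does}
Since $T=1$, the planner plays an action that maximizes the score
$\prod_j(1+\sigma_{n-1,j}^2)$. A clock that has been played $r$ times scores $1+1/(r+1)$. While
only clocks have been played, every decoy beats every target and scores
\[
\Big(1+\frac1m\Big)\Big(1+\frac1{12m^2}\Big)\in\Big(1+\frac1m,\ 1+\frac1{m-1}\Big).
\]
So the first $mR(m-1)$ episodes play each clock exactly $m-1$ times. In each of the next $R$
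episodes, every row still has an unplayed decoy. That decoy beats the unplayed target of its
row. In a row with $\bar\lambda_i\ge1/m$, it also beats every clock. Hence these $R$ episodes
all play decoys.

\paragraph{The remaining information}
The second coordinates of those $R$ observations have average $\theta+\omega$, where
$\omega\sim\cN(0,m^{-6})$ is independent of $\theta$. This average leaves the cell of $\theta$
with probability at most $m^2\E|\omega|\le1/m$. By Markov's inequality, with probability at
least $1-2/m$ some cell $C_i$ has posterior probability at least $1/2$ before episode $N$. The
variable $a$ of target $i$ then has posterior $\nu(q,1)$ with $q\ge\alpha/4$. Mutual information
is concave in the input law, and it equals $\frac12\log2$ for the input $\nu(1,1)$. Hence
$G_N\ge\frac q2\log2\ge\delta/100$.

\paragraph{Model complexity}
Consider an arbitrary dataset. The posterior variance of $\theta$ is at most $m^{-2}$, and that
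of a clock played $r$ times is $1/(r+1)$. Take a variable $a$ that has been observed $r$ times.
Given all the other observations, its law is a mixture over $\theta$. It therefore equals
$\nu(q,v)$ with $q\ge\alpha/(2mR)$, $v\le R/\alpha$, and $qv\le1$. For $r=0$ the variance is
thus at most $1$. For $r\ge1$, Bayes' rule gives a posterior that is $\cN(h,s^2)$ with some
probability $p$ and is $0$ otherwise, where
\[
s^2=\frac v{1+rv}\le\frac1r,\qquad
\frac{1-p}p=\frac{1-q}q\sqrt{1+rv}\;e^{-u},\qquad u=\frac{h^2}{2s^2}.
\]
With $\Lambda=e\sqrt{1+rv}/q\ge e$, the posterior variance is
\[
ps^2+p(1-p)h^2\le s^2\big(1+2u\min\{1,\Lambda e^{-u}\}\big)
\le\frac{1+2\log\Lambda}r=\cO\Big(\frac{\log(mr)}r\Big).
\]
The second inequality holds because $ue^{-u}$ decreases for $u\ge1$. Thus
$\sigma_{\max}^2=\cO(\log m)$. Summing over $r\le N$, each of the $\cO(m^7)$ variables $\xi$ and
$a$ contributes $\cO(\log^2m)$ to $\MC_N$. The variable $\theta$ contributes at most $N/m^2$.
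Since $m^8/2\le N\le m^8$, we obtain $\MC_N/N=\cO(m^{-1}\log^2m)$.

\paragraph{Calibration}
Let $F$ be the event that every $a$ is zero. A union bound gives $\Pr(F^c)\le2\alpha$. By
symmetry of the cells, $F$ is independent of $\theta$. The maximal inequality for the martingale
$\Pr(F^c\mid\cD_{1:n})$ shows that, with probability at least $1-4\alpha$,
\begin{equation}\label{eq:half}
\Pr(F\mid\cD_{1:n})\ge1/2\qquad\text{for all }n.
\end{equation}
Let $X$ be a coordinate of $f^*$ at some action; there are $M=\cO(m^7)$ of these. Let
$\tilde\mu_n$ and $\tilde\sigma_n$ be its mean and standard deviation given $F$ and $\cD_{1:n}$.
Under this conditioning, $X$ is zero, Gaussian, uniform, or a truncated Gaussian. A real random
variable with a log-concave density lies more than $t\ge1$ standard deviations from its mean
with probability at most $e^{1-t}$ \citep{lv}. Put $t_n=1+\log(M(n+1)^2/\alpha)$. By a union
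bound, the probability that $F$ holds and
\begin{equation}\label{eq:tail}
|X-\tilde\mu_n|\le t_n\tilde\sigma_n\qquad\text{for all }X\text{ and }n\ge0
\end{equation}
fails is at most $2\alpha$. So $F$, \eqref{eq:half}, and \eqref{eq:tail} hold together with
probability at least $1-8\alpha=1-\delta$.

On this event, let $\mu_n$ and $\sigma_n$ be the exact posterior mean and standard deviation of
$X$. Restricting the posterior expectation of $(X-\mu_n)^2$ to $F$ gives
$\sigma_n^2\ge\frac12\big(\tilde\sigma_n^2+(\tilde\mu_n-\mu_n)^2\big)$. Therefore
\[
|X-\mu_n|\le t_n\tilde\sigma_n+|\tilde\mu_n-\mu_n|\le\sqrt2\,(t_n+1)\,\sigma_n.
\]
Assumption~\ref{as:cal} thus holds with $\beta_n=\sqrt2(t_n+1)$, and $\beta_N=\cO(\log m)$.
Together with the bound on $\MC_N/N$, this proves Proposition~\ref{prop:counter}.\qed

\end{document}
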